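# When Interference Forces Gaussian Errors in Unified Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unified chain graphs describe interference and non-interference through linear structural equations with Gaussian errors. We ask whether the Gaussianity is an assumption or a consequence of the graph, and show that it is often a consequence. Call a chain component linked if every clique of its moral graph can be joined to its interfering causes by disjoint paths. A component that is not linked always admits a nonparametric family of error densities. In a linked component, for almost all parameter values, the Markov property forces every positive continuous error density to be the exponential of a polynomial. The degree is at most the Leray number of the moral graph. Hence the errors are Gaussian unless their density decays like $\exp(-c|x|^4)$ or faster in some direction. With individual treatments, this exception does not arise on chordal or planar networks, or on networks of maximum degree five. For instance, treating two individuals makes all the errors on a grid of any size Gaussian. We also show that these bounds are sharp, and that binary treatments require exactly one spare treatment.

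## 1. Motivation

A mother and her child receive vaccine doses $V_1$ and $V_2$, and they develop a disease with severities $D_1$ and $D_2$. Contagion carries the effect of each dose to the other person. This is commonly represented by the Lauritzen-Wermuth-Frydenberg chain graph (LWF CG)
$$V_1\to D_1 - D_2\leftarrow V_2 .$$
Peña (2020) adds dashed edges $G_1\dashrightarrow D_1$ and $G_2\dashrightarrow D_2$ for causes that do not spread, such as a healthy carrier gene. These behave like the edges of an Andersson-Madigan-Perlman chain graph (AMP CG). He calls the resulting models unified chain graphs (UCGs), and interprets them causally through linear structural equations. The errors are assumed Gaussian throughout.

It is natural to try to keep the equations and change the errors. For directed acyclic graphs (DAGs), any independent errors preserve the Markov property, and non-Gaussian ones even make the graph identifiable (Shimizu et al., 2006). The mother-child example is different. If both vaccines and the contagion have non-zero effects, then the absence of $V_1\to D_2$ makes the error $\epsilon_1$ independent of $\epsilon_2-c\epsilon_1$ for some $c\neq0$. The absence of $V_2\to D_1$ gives the symmetric statement. By the Darmois-Skitovich theorem (see Kagan et al., 1973), both errors are then Gaussian.

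This argument uses a treatment for every individual. In a network, few individuals may be treated, and one treatment may reach several of them. We therefore ask which UCGs force their errors to be Gaussian. The answer has two parts. A condition on disjoint paths decides whether the errors are confined to a parametric family. The homology of the graph then bounds the degree of the log-densities in that family. A few treatments can constrain an arbitrarily large network in this way. There is also a case with no counterpart for DAGs, in which the family is parametric but has non-Gaussian members. To our knowledge, the results are new even for LWF CGs.

Section 2 fixes the notation, and Section 3 turns the Markov property into differential equations. Section 4 contains the main results, and Section 5 shows that they are sharp. Section 6 covers binary treatments and nonlinear effects. Section 7 discusses related work. All proofs are in Appendix A.

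## 2. Preliminaries

We follow the terminology of Peña (2020). A UCG $G$ is a simple graph with edges $-$, $\to$ and $\dashrightarrow$ and without semidirected cycles. Its chain components are the connected components of its undirected part. The fathers $Fa(S)$ and mothers $Mo(S)$ of a set $S$ are the tails of the solid and dashed edges into $S$, and $Pa(S)=Fa(S)\cup Mo(S)$. Every chain component $K$ must satisfy $Fa(K)\cap Mo(K)=\emptyset$.

A route may repeat nodes. An occurrence of $c$ in a route is a collider node if it appears as $a\dashrightarrow c\dashleftarrow b$, $a\dashrightarrow c-b$ or $a\dashrightarrow c\leftarrow b$. A collider section is the undirected part of a subroute $a\to c_1-\cdots-c_n\leftarrow b$. The route is $Z$-open if its collider nodes are in $Z$, its collider sections meet $Z$, and its remaining nodes are outside $Z$. We write $X\perp_G Y|Z$ when no $Z$-open route joins $X$ and $Y$. The global Markov property requires each such separation to be a conditional independence.

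A *linear model* for $G$ consists of the equations
$$x_K=\beta_K\,x_{Pa(K)}+\epsilon_K, \tag{1}$$
one for each chain component. The vectors $\epsilon_K$ are mutually independent, and each has a continuous and strictly positive density $e^{-U_K}$. We assume neither differentiability nor moments. Derivatives are taken in the sense of distributions.

We mostly work with one component $K$, whose nodes we call individuals. We use the following notation.

- $F=Fa(K)$, and $Ch(j)$ is the set of children in $K$ of $j\in F$.
- The *network* $H$ is the undirected graph induced by $K$.
- The *moral graph* $M$ is the undirected graph over $K\cup F$ formed from $H$ by joining every $j\in F$ to $Ch(j)$ and making $F$ complete. It does not contain the mothers.
- $B=(\beta_K)_{K,F}$, and $b_j$ is the column of $B$ indexed by $j$.

The treatments are *individual* if the sets $Ch(j)$ are distinct singletons. Their elements are then called the treated individuals.

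A clique is a complete set of nodes, not necessarily maximal, and $\omega(H)$ is the largest size of a clique of $H$. The cliques of a graph form its clique complex. The *Leray number* $\lambda(M)$ is the least $\lambda\ge0$ such that the clique complex of every induced subgraph of $M$ has zero reduced real homology $\tilde H_k$ for all $k\geq\lambda$.

## 3. Global Markov Property

We first describe the linear models that are Markov with respect to a UCG. Let $\mathcal S(B)$ be the vector space of continuous functions $U$ on $\mathbb R^K$ such that
$$\begin{aligned}\partial_i\partial_kU&=0&&\text{for all distinct non-adjacent } i,k\in K,\\ \partial_i\partial_{b_j}U&=0&&\text{for all } j\in F \text{ and } i\in K\setminus Ch(j).\end{aligned}\tag{2}$$
Here $\partial_{b_j}$ is the derivative in the direction $b_j$. Let $\mathcal E(B)$ be the set of probability densities $e^{-U}$ with $U\in\mathcal S(B)$.

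Put $\tilde U(x)=U(x_K-Bx_F)$. Equation 2 says that $\partial_a\partial_b\tilde U=0$ for all distinct non-adjacent nodes $a,b$ of $M$, or equivalently that the corresponding mixed second differences vanish. By the Möbius inversion in the Hammersley-Clifford theorem (Lauritzen, 1996, Theorem 3.9), this holds if and only if $\tilde U$ is a sum of functions that each depend on one clique of $M$.

**Theorem 1.** *A linear model satisfies the global Markov property with respect to $G$ if and only if, for every chain component $K$,*

1. *$(\beta_K)_{i,m}=0$ for all $i\in K$ and $m\in Mo(K)\setminus Mo(i)$, and*
2. *the density of $\epsilon_K$ belongs to $\mathcal E(B)$.*

Dashed edges therefore place no restriction on the errors, and our task is to determine $\mathcal E(B)$.

Let $\Theta$ be the set of pairs $(\Omega,\Gamma)$ such that $\Omega$ is a positive definite $K\times K$ matrix with zeros at the non-edges of $H$, and $\Gamma$ is a $K\times F$ matrix with $\Gamma_{i,j}=0$ for $i\notin Ch(j)$. Up to the sign of $\Gamma$, these are Peña's parameters for the undirected and solid edges. By Equation 2, a Gaussian density with precision matrix $\Omega$ is in $\mathcal E(B)$ if and only if $(\Omega,\Omega B)\in\Theta$. Non-Gaussian errors do not allow any further coefficient matrices.

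**Theorem 2.** *The set $\mathcal E(B)$ is non-empty if and only if $B=\Omega^{-1}\Gamma$ for some $(\Omega,\Gamma)\in\Theta$.*

From now on, a *parameter* is a point of $\Theta$, and $B=\Omega^{-1}\Gamma$. "Almost every" refers to Lebesgue measure on the free entries of $\Omega$ and $\Gamma$.

## 4. Forced Gaussianity

We start with a fixed coefficient matrix and then pass to the graph. Let
$$P=\begin{pmatrix}B\\ I\end{pmatrix},$$
with rows indexed by $K\cup F$. The row of a node lists the effects of the fathers on it. We call $B$ *proper* if, for every clique of $M$, the corresponding rows of $P$ are linearly independent.

For a non-empty clique $C$ of $H$, let $J(C)=\{j\in F: C\not\subseteq Ch(j)\}$. The largest clique of $M$ that meets $K$ in $C$ is $C\cup(F\setminus J(C))$. Hence $B$ is proper if and only if
$$\operatorname{rank}B_{C,J(C)}=|C|\quad\text{for every non-empty clique $C$ of $H$.}\tag{3}$$

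**Theorem 3.** *Fix a parameter.*

1. *If $B$ is not proper, then there is a non-zero $\xi\in\mathbb R^K$, supported on a clique of $H$, with the following property. Every continuous positive density on $\mathbb R$ is the density of $\xi^T\epsilon_K$ under some member of $\mathcal E(B)$.*
2. *If $B$ is proper, then every function in $\mathcal S(B)$ is a polynomial of degree at most $\lambda(M)$.*

So either some combination of the errors is entirely free, or $\mathcal E(B)$ is a finite-dimensional exponential family. A polynomial log-density has even degree, and thus the family is Gaussian when $\lambda(M)\le3$. The next lemma shows that this is common. Recall that a node is simplicial if its neighbors form a clique.

**Lemma 4.** *The following bounds hold.*

1. *$\lambda(M)\le\omega(H)$.*
2. *If the treatments are individual, then $\lambda(M)\le\max\{2,\lambda(H)\}$.*
3. *If every non-empty induced subgraph of $H$ has a node that is simplicial or has degree at most five, then $\lambda(H)\le3$.*

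The last condition holds for chordal graphs, planar graphs, and graphs whose maximum degree or treewidth is at most five.

We call $K$ *linked* if, for every clique $C$ of $M$, there are $|C|$ node-disjoint paths in $M$ from $C$ to $F$. A path may consist of a single node of $F$. We call a density $e^{-U}$ *subquartic* if $\limsup_{|x|\to\infty}U(x)/|x|^4\le0$. This includes Gaussian, Student, Laplace, logistic and skew-normal densities, and their finite mixtures. Our main result follows.

**Theorem 5.** *The following statements are equivalent for a chain component $K$ of a UCG.*

1. *$K$ is linked.*
2. *For almost every parameter, every member of $\mathcal E(B)$ has a polynomial logarithm.*
3. *For almost every parameter, every subquartic member of $\mathcal E(B)$ is Gaussian.*

*If $\lambda(M)\leq3$, then they are also equivalent to:*

4. *For almost every parameter, every member of $\mathcal E(B)$ is Gaussian.*

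*If $K$ is not linked, then the conclusions of statements 2-4 fail at every parameter.*

The components of DAGs and AMP CGs are never linked. In a DAG, $K\cup F$ is a clique larger than $F$, and in an AMP CG, $F$ is empty. In the mother-child example, $M$ is a four-cycle and $K$ is linked. There, $B$ is proper exactly when $\Gamma_{1,1}$, $\Gamma_{2,2}$ and $\Omega_{1,2}$ are non-zero. Much larger networks can be linked by very few treatments.

**Corollary 6.** *Let $k\geq2$, and let $H$ be $k$-connected with $\omega(H)\le k$. Suppose that the treatments are individual and that at least $k$ individuals are treated. Then $K$ is linked. If moreover $k\le3$, or $H$ satisfies the condition in Lemma 4(3), then every member of $\mathcal E(B)$ is Gaussian for almost every parameter.*

With $k=2$, any two treated individuals suffice on a square grid of any size.

## 5. Non-Gaussian Errors in Linked Components

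We now show that the qualifications in Theorem 5 are needed. Equation 2 is homogeneous, so the leading form of a polynomial in $\mathcal S(B)$ is again in $\mathcal S(B)$. Moreover, a non-negative form in $\mathcal S(B)$ can be added to $x^T\Omega x/2$ without losing integrability. Thus a proper $B$ admits non-Gaussian errors exactly when $\mathcal S(B)$ contains a non-zero non-negative form of degree at least four.

Let $G_n$ be the LWF CG with a complete component $K=\{1,\dots,n\}$, fathers $1',\dots,n'$, and edges $j'\to i$ for all $i\ne j$.

**Theorem 7.** *Let $n\geq4$ be even.*

1. *The component $K$ of $G_n$ is linked. On a non-empty open set of parameters, $\mathcal E(B)$ contains a density whose logarithm is a polynomial of degree $n$.*
2. *For $G_4$, there is also a non-empty open set of parameters on which every member of $\mathcal E(B)$ is Gaussian.*
3. *There is a linked component with individual treatments and a 6-regular network on eight nodes that admits a quartic log-density on a non-empty open set of parameters.*

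Part 1 shows that the degree bound and the exponent four in the tail condition are optimal. Part 3 shows that degree five cannot be replaced by six. Parts 1 and 2 together show that, without a tail condition, a single graph may force Gaussianity on one set of positive measure and fail to do so on another.

One might still expect every linked component to force Gaussianity for some parameter. This is false, even with individual treatments.

**Theorem 8.** *For every $k\geq2$, there is a linked component with $\omega(H)=2k$ and $2k$ individual treatments such that, for every parameter, $\mathcal E(B)$ contains a density whose logarithm is a polynomial of degree $2k$.*

## 6. Binary Treatments and Nonlinear Effects

So far the treatments have been continuous doses. Suppose now that $K$ has no mothers, that $F\neq\emptyset$, and that $x_F$ takes every value in $\{0,1\}^F$ with positive probability. Let $x_K=Bx_F+\epsilon_K$ with $\epsilon_K$ independent of $x_F$. Let $\mathcal E_{01}(B)$ be the set of continuous positive error densities under which any two non-adjacent nodes of $M$ are independent given the other nodes of $M$. Binary treatments cannot detect perturbations of the log-density that are periodic with respect to their effects, so the criterion changes.

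**Theorem 9.** *If $K$ is linked after the deletion of any one father, then $K$ is linked and $\mathcal E_{01}(B)=\mathcal E(B)$ for almost every parameter. Otherwise, for every parameter there is a $\xi\neq0$ such that $\mathcal E_{01}(B)$ contains the density proportional to*
$$\exp\{-x^T\Omega x/2-h(\xi^Tx)\}$$
*for every continuous $h$ of period one.*

On a grid, for example, three binary treatments force Gaussian errors for almost every parameter, whereas two never do.

The linearity of Equation 1 is not essential for forcing Gaussianity. Additivity of the errors is enough.

**Theorem 10.** *Consider a distribution that satisfies the global Markov property with respect to $G$ and in which $x_{Pa(K)}$ has a positive density. Suppose that $x_K=f(x_{Pa(K)})+\epsilon_K$, where $f$ is continuously differentiable, and $\epsilon_K$ is independent of $x_{Pa(K)}$ and has a continuous positive density. Let $B$ be the Jacobian of $f$ with respect to $x_F$ at any point. Then the density of $\epsilon_K$ belongs to $\mathcal E(B)$.*

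In particular, the conclusion of Theorem 3(2) applies as soon as the Jacobian is proper at one point.

## 7. Discussion

We have shown that interference can determine the shape of the errors. When $B$ is proper and $\lambda(M)\le3$, the Gaussian likelihood that Peña (2020) maximizes for a component is correctly specified whenever the linear UCG is. Conversely, suppose that the errors have a positive continuous density that is, say, heavy-tailed. Then either the regression coefficients violate Equation 3, or the graph is wrong, or the errors are not additive and independent of the treatments.

The closest statistical results that we know are the following. The Darmois-Skitovich theorem and its use by Shimizu et al. (2006) concern independent linear forms. They explain the mother-child example, but they start from independent variables, whereas our errors form a Markov random field. Kawahara et al. (2010) study linear non-Gaussian models with dependent errors inside blocks, without imposing the LWF Markov property. Auto-models (Besag, 1974) and equilibrium models (Lauritzen and Richardson, 2002; Teh et al., 2026) provide non-Gaussian LWF distributions, but they do not require additive errors. Bruynooghe and Wynn (2011) identify conditional independences with monomial ideals of differential operators acting on the log-density, and we use this identification. They obtain polynomial log-densities by imposing further differential equations. Here the further equations follow from the structural model, and the problem is to decide when they suffice.

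Several tools come from other fields. The polynomials $\tilde U$ are the linear stresses of Lee (1996) on the clique complex of $M$. Properness is the criterion of Kind and Kleinschmidt (1979) for a linear system of parameters, and the degree bound rests on standard properties of Castelnuovo-Mumford regularity. Adiprasito (2017) also relates stresses to notions of chordality. The passage from ranks to paths is due to Sullivant et al. (2010). The coefficients in the proof of Theorem 7 are, up to scale, the knapsack pseudo-moments of Grigoriev (2001). The proof of Theorem 8 combines a positive semidefinite stress of Connelly and Gortler (2017) with the random placement method of Nešetřil and Rödl (1978).

Two questions remain open. We have not treated error densities that vanish somewhere. We have also not characterized the linked components with $\lambda(M)\geq4$ that force Gaussianity almost everywhere without a tail condition.

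## Appendix A: Proofs

We use a purely graphical result of Peña (2020). Given a set of nodes $S$, call a route admissible if it ends in $S$, traverses its directed edges forwards, and never follows a dashed edge with an undirected one. Let $G^S$ consist of $S$ and the first edges of all admissible routes, with their endpoints. A pure collider route is a single edge or, up to reversal, one of
$$a\dashrightarrow c\dashleftarrow b,\quad a\dashrightarrow c-b,\quad a\dashrightarrow c\leftarrow b,\quad a\dashrightarrow c-c'\dashleftarrow b,\quad a\to c_1-\cdots-c_n\leftarrow b .$$
Peña (2020, Lemmas 13 and 14) proves the following. If $X\perp_GY|Z$, then the nodes of $G^{X\cup Y\cup Z}$ can be partitioned into $X'\supseteq X$, $Y'\supseteq Y$ and $Z$ so that no pure collider route in $G^{X\cup Y\cup Z}$ joins $X'$ and $Y'$.

**Proof of Theorem 1.** Assume the global Markov property. We use two families of separations, both listed in the proof of Peña (2020, Theorem 3).

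First, $i\in K$ is separated from $Mo(K)\setminus Mo(i)$ by $F\cup Mo(i)$. Given the parents, the law of $x_i$ is that of $\epsilon_i$ translated by $(\beta_Kx_{Pa(K)})_i$. Distinct translates of a law differ, and the parents have a positive density. This gives condition 1.

Second, if $i\in K$ and $a\in K\cup F$ are distinct and non-adjacent in $M$, then they are separated by the rest of $K\cup Pa(K)$. The marginal density of the parents does not involve $x_i$. So the mixed second differences of $U_K(x_K-\beta_Kx_{Pa(K)})$ in $x_i$ and $x_a$ vanish almost everywhere, and hence everywhere by continuity. This gives condition 2.

Conversely, assume conditions 1 and 2, and let $X\perp_GY|Z$. Put $S=X\cup Y\cup Z$. The node set $V'$ of $G^S$ is a union of chain components. The graph $G^S$ contains all the undirected edges in these components and all the solid edges into them. Let $A$ consist of $S$ and the tails of the directed edges of $G^S$. Then $G^S$ contains every dashed edge into $A$. Therefore $Fa(V')\cup Mo(A)\subseteq A$.

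Define $y_i=x_i$ for $i\in A$, and $y_i=x_i-\sum_{m\in Mo(i)}\beta_{i,m}x_m$ for $i\in V'\setminus A$. By condition 1, every component $K\subseteq V'$ satisfies $\epsilon_K=w_K-By_F$, where
$$w_i=\begin{cases}y_i-\sum_{m\in Mo(i)}\beta_{i,m}y_m&\text{if } i\in A,\\ y_i&\text{otherwise.}\end{cases}$$
The map from $y$ to $\epsilon_{V'}$ is triangular with unit diagonal. Hence $y$ has density $\exp\{-\sum_{K\subseteq V'}\tilde U_K(w_K,y_{Fa(K)})\}$.

By condition 2, $\tilde U_K$ is a sum of terms indexed by the cliques $C$ of $M$. As a function of $y$, such a term involves only the nodes in $C\cup Mo(C\cap K\cap A)$. Any two of these nodes are joined by a pure collider route in $G^S$:

- Two fathers are joined through a collider section in $K$, and any other two nodes of $C$ are joined by an edge.
- A mother of $c\in C\cap K\cap A$ is joined to $c$ by an edge, and to every other node in the set by one of the first four displayed routes.

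So no term involves both $X'$ and $Y'$. The density thus factorizes over $X'\cup Z$ and $Y'\cup Z$. Since $y_S=x_S$, the required independence follows. ∎

**Lemma 11.** *Let $e^{-U}$ be a probability density with $U$ continuous. There is a positive definite $\Omega$ such that $u^T\Omega v=0$ for all vectors $u,v$ with $\partial_u\partial_vU=0$.*

*Proof.* Let $\mathcal A$ be the space of symmetric matrices $A$ with $\sum_{a,b}A_{a,b}\partial_a\partial_bU=0$. Suppose that it contains a non-zero positive semidefinite matrix $LL^T$, where $L$ has full column rank. For every mollification $U_\delta$ of $U$, the function $t\mapsto U_\delta(x+Lt)$ is harmonic. Applying the mean value property and letting $\delta\to0$ gives
$$U(x)=E\,U(x+rL\zeta)\quad\text{for all } r>0,$$
where $\zeta$ is uniform on the unit ball. By Jensen's inequality, $e^{-U(x)}\le E\,e^{-U(x+rL\zeta)}$. Let $\epsilon$ have density $e^{-U}$ and be independent of $\zeta$. Integrating over $|x|\le1$ yields
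$$0<\Pr(|\epsilon|\le1)\le\Pr(|\epsilon-rL\zeta|\le1).$$
The right side tends to zero as $r\to\infty$, which is a contradiction.

Hence the subspace $\mathcal A$ is disjoint from the compact convex set of positive semidefinite matrices of trace one. Strict separation gives a symmetric $\Omega$ that is orthogonal to $\mathcal A$ and has positive inner product with all those matrices. So $\Omega$ is positive definite. Finally, $\partial_u\partial_vU=0$ means that $uv^T+vu^T\in\mathcal A$. ∎

**Proof of Theorem 2.** If $e^{-U}\in\mathcal E(B)$, then Lemma 11 and Equation 2 give an $\Omega$ with $(\Omega,\Omega B)\in\Theta$. For the converse, take the Gaussian density with precision matrix $\Omega$. ∎

For the next proof, let $R=\mathbb R[z_a:a\in K\cup F]$, and let $\mathfrak m$ be the ideal generated by the variables. Let $I_M$ be generated by the products $z_az_b$ over the non-edges of $M$. We need three facts about the Castelnuovo-Mumford regularity of a finitely generated graded $R$-module $N$.

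- (R1) $\operatorname{reg}(R/I_M)=\lambda(M)$. This follows from the formula of Hochster (1977); see also Kalai and Meshulam (2006).
- (R2) If a linear form $\theta$ lies in no associated prime of $N$ other than $\mathfrak m$, then $\operatorname{reg}(N/\theta N)\le\operatorname{reg}N$ (Eisenbud, 2005, Chapter 4).
- (R3) If $N\neq0$ is finite-dimensional over $\mathbb R$, then $\operatorname{reg}N$ is the largest degree in which $N$ is non-zero (Eisenbud, 2005, Chapter 4).

**Proof of Theorem 3.** Suppose that $B$ is not proper. Then $\eta^TP=0$ for some $\eta\neq0$ supported on a clique of $M$. Put $\xi=\eta_K$. Since $\eta_F^T=-\xi^TB$, we have $\xi\neq0$ and $\xi^T(x_K-Bx_F)=\eta^Tx$. The last expression depends on one clique of $M$, so every continuous function of $\xi^Tx_K$ belongs to $\mathcal S(B)$.

Let $\phi$ be the $\mathcal N(0,\Omega^{-1})$ density, and let $\phi_\xi$ be the density of $\xi^T\epsilon_K$ under $\phi$. For any continuous positive density $g$ on $\mathbb R$, the function
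$$\phi(x)\,g(\xi^Tx)/\phi_\xi(\xi^Tx)\tag{4}$$
is a member of $\mathcal E(B)$ under which $\xi^T\epsilon_K$ has density $g$. This proves part 1.

Suppose now that $B$ is proper, and let $U\in\mathcal S(B)$. Let $z_a$ act on distributions as $\partial_a$. Then $I_M$ annihilates $\tilde U$. Moreover, $\tilde U(x+Pt)=\tilde U(x)$ for all $t\in\mathbb R^F$. So $\tilde U$ is also annihilated by the space $\mathcal L$ spanned by the linear forms $\sum_aP_{a,j}z_a$ with $j\in F$.

Let $z$ be a complex common zero of $I_M$ and $\mathcal L$. Its support is a clique of $M$, and $z^TP=0$. Hence $z=0$ by properness. By the Nullstellensatz, the ideal $I_M+(\mathcal L)$ contains a power of $\mathfrak m$. In particular, no prime other than $\mathfrak m$ contains both $I_M$ and $\mathcal L$.

We choose a basis $\theta_1,\dots,\theta_{|F|}$ of $\mathcal L$ one element at a time. Given the first $s<|F|$ elements, put $N_s=R/(I_M+(\theta_1,\dots,\theta_s))$. Every associated prime of $N_s$ other than $\mathfrak m$ contains $I_M$, and so it meets $\mathcal L$ in a proper subspace. There are finitely many such primes. We can thus pick $\theta_{s+1}\in\mathcal L$ outside all of them and outside the span of $\theta_1,\dots,\theta_s$. By (R1) and (R2),
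$$\operatorname{reg}\big(R/(I_M+(\mathcal L))\big)\le\lambda(M).$$
By (R3), every monomial of degree $\lambda(M)+1$ lies in $I_M+(\mathcal L)$. So all the derivatives of $\tilde U$ of that order vanish. Therefore $\tilde U$ is a polynomial of degree at most $\lambda(M)$, and so is $U=\tilde U(\cdot,0)$. ∎

**Proof of Lemma 4.** Let $\Delta$ be the clique complex of the subgraph of $M$ induced by a set $S$. If $S\cap F=\emptyset$, then $\Delta$ comes from an induced subgraph of $H$, and its homology vanishes as required in parts 1 and 2.

Otherwise, let $\Delta'$ be the union of the closed stars in $\Delta$ of the nodes in $S\cap F$. Since $F$ is complete, every intersection of these stars is a cone. By the nerve theorem, $\Delta'$ is contractible, and so $\tilde H_k(\Delta)\cong H_k(\Delta,\Delta')$. The faces of $\Delta$ outside $\Delta'$ are the cliques of $H$ in $S$ that have no common father in $S$. They have at most $\omega(H)$ nodes, so the relative chain groups vanish for $k\ge\omega(H)$. This proves part 1.

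If the treatments are individual, then no clique of $H$ with two or more nodes has a common father. In dimensions one and above, the relative chain complex then coincides with the chain complex of the cliques of $H$ in $S$. The two have the same homology for $k\geq2$. This proves part 2.

For part 3, let $k\geq1$ and consider a graph whose clique complex has $\tilde H_k\neq0$. Pass to a minimal induced subgraph with this property, and let $\Delta$ be its clique complex. For each node $v$, the Mayer-Vietoris sequence
$$0=\tilde H_k(\Delta\setminus v)\to\tilde H_k(\Delta)\to\tilde H_{k-1}(\operatorname{link}v)$$
shows that the clique complex of the neighbors of $v$ has $\tilde H_{k-1}\ne0$. In particular, $v$ is not simplicial. It also has a non-neighbor, since $\Delta$ is not a cone.

A graph with $\tilde H_0\neq0$ has at least two nodes. By induction on $k$, it follows that $v$ has at least $2k$ neighbors and that the graph has at least $2k+2$ nodes. So if $\lambda(H)\geq4$, then $H$ has a non-empty induced subgraph with no simplicial node and minimum degree at least six. ∎

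**Lemma 12.** *If $K$ is linked, then $B$ is proper for almost every parameter. Otherwise, $B$ is proper for no parameter.*

*Proof.* Let $\Xi$ be a positive definite matrix over $K\cup F$ with zeros at the non-edges of $M$. Then $(\Xi_{K,K},-\Xi_{K,F})\in\Theta$. Every parameter arises in this way, because $F$ is complete and $\Xi_{F,F}$ may be taken as large as needed. With $\Sigma=\Xi^{-1}$, block inversion gives
$$\Sigma_{K\cup F,F}=P\,\Sigma_{F,F}.\tag{5}$$
Hence $P_{C,F}$ and $\Sigma_{C,F}$ have the same rank.

Sullivant et al. (2010, Section 2.2) prove that the maximum of this rank over all such $\Xi$ is the smallest size of a set of nodes that meets every path in $M$ from $C$ to $F$. The sets involved need not be disjoint. By Menger's theorem, the maximum equals $|C|$ if and only if there are $|C|$ disjoint paths from $C$ to $F$. Finally, the minors of $P$ are rational functions of the parameter, so each vanishes either identically or on a null set. There are finitely many cliques, and the result follows. ∎

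**Proof of Theorem 5.** Let $U$ be a polynomial with $e^{-U}$ integrable. Its leading form is non-negative, because otherwise $U$ would tend to $-\infty$ on an open cone. So its degree is even. If the degree is at least four, then $U(tx)\geq ct^4$ for some $x$, some $c>0$ and all large $t$, and the density is not subquartic. If the degree is at most two, then integrability makes the quadratic part positive definite, and the density is Gaussian.

If $K$ is linked, these observations, Lemma 12 and Theorem 3(2) give statements 2 and 3. They also give statement 4 when $\lambda(M)\le3$.

If $K$ is not linked, then $B$ is never proper. Take $g$ in Equation 4 to be the logistic density. The resulting log-density is $O(1+|x|^2)$ and is not a polynomial. So the conclusions of statements 2-4 fail at every parameter. ∎

**Proof of Corollary 6.** A clique $C$ of $M$ is a subset of $F$, a pair $\{j,i\}$ with $j\to i$, or a clique of $H$. In the first case, use paths with one node. In the second, use the one-node path at $j$, and join $i$ inside $H$ to another treated individual and then to that individual's father.

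In the third case, deleting fewer than $|C|\le k$ nodes leaves $H$ connected and spares both a node of $C$ and a treated individual. Menger's theorem then gives $|C|$ disjoint paths from $C$ to treated individuals, and these extend to their fathers. So $K$ is linked. The last claim follows from Lemma 4 and Theorem 5. ∎

**Proof of Theorem 7.** Index the columns of $B$ by $1,\dots,n$. For $G_n$, Equation 2 reads
$$\partial_j\partial_{b_j}U=0,\qquad j=1,\dots,n.$$
By Equation 3, $B$ is proper if and only if all its principal minors are non-zero. In that case the $n$ quadrics $z_j\,(b_j^Tz)$ have no common zero in $\mathbb C^n\setminus\{0\}$, because a zero with support $C$ would be a left null vector of $B_{C,C}$. They thus form a regular sequence, and the quotient by them has Hilbert series $(1+t)^n$. The forms of degree $n$ that they annihilate are dual to the degree $n$ part of this quotient. Hence the forms of degree $n$ in $\mathcal S(B)$ make up a line. This line is the kernel of a matrix of constant rank that depends continuously on $B$, so it varies continuously over the proper matrices.

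For $0<c<n$, define
$$B_c=\mathbf 1\mathbf 1^T-cI,\qquad m_s=\prod_{l=1}^{s-1}\frac{c-l}{n-l}\quad(1\le s\le n),\qquad\Omega_c=(1-m_2)I+m_2\mathbf 1\mathbf 1^T .$$
The eigenvalues of $\Omega_c$ are $c$ and $(n-c)/(n-1)$, and $\Omega_cB_c$ has zero diagonal. So $(\Omega_c,\Omega_cB_c)\in\Theta$. The principal minors of $B_c$ of order $s$ equal $(-c)^{s-1}(s-c)$. Thus $B_c$ is proper when $c$ is not an integer, and $K$ is linked by Lemma 12.

Consider the form
$$W_c(x)=\sum_{i_1,\dots,i_n\in K}m_{|\{i_1,\dots,i_n\}|}\,x_{i_1}\cdots x_{i_n}.$$
Its derivative $\partial_j\partial_{b_j}W_c$ is $n(n-1)$ times a sum over $i_3,\dots,i_n$. In this sum, with $s=|\{j,i_3,\dots,i_n\}|\le n-1$, the product $x_{i_3}\cdots x_{i_n}$ has coefficient
$$s\,m_s+(n-s)\,m_{s+1}-c\,m_s=0 .$$
So $W_c\in\mathcal S(B_c)$.

As $c\to1$, the form $W_c$ tends to $\sum_ix_i^n$. Fix a non-integer $c$ so close to one that $W_c$ is positive on the unit sphere. For every parameter near $(\Omega_c,\Omega_cB_c)$, the line above contains a form $W$ that is positive on the sphere. Then $e^{-W}$ is integrable. This proves part 1.

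For part 2, take $n=4$ and $c=1/2$, so that $(m_2,m_3,m_4)=(-1/6,\,1/8,\,-5/16)$. Then
$$W_c(1,0,0,0)=1,\qquad W_c(1,1,-1,-1)=4+20m_2-48m_3+24m_4=-77/6 .$$
For all nearby parameters, $B$ is proper and every non-zero quartic form in $\mathcal S(B)$ takes both signs. If $e^{-U}\in\mathcal E(B)$, then $U$ has degree at most $\omega(H)=4$ and a non-negative leading form in $\mathcal S(B)$. So $U$ is quadratic.

For part 3, take as the new network the moral graph of $G_4$. It has eight nodes, and its only non-edges are the four pairs $\{j,j'\}$. Treat each of $1',\dots,4'$ with a new father. The network is 4-connected with clique number four, so the new component is linked by Corollary 6.

A parameter of the new component consists of a matrix $\Xi$ as in Lemma 12 and four treatment coefficients. By Equation 5, the columns of the new coefficient matrix $B'$ lie in the column space of the matrix $P$ determined by $(\Xi_{K,K},-\Xi_{K,F})$. Require this pair to lie in the open set of part 1, and let $W$ be the corresponding positive quartic. Then $\tilde W$ is non-negative, is a sum of clique terms of the new network, and is invariant under translation by the columns of $B'$. So $x^T\Xi x/2+\tilde W(x)$ belongs to $\mathcal S(B')$ and defines a density. ∎

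**Lemma 13.** *For every $d\geq1$, there are arbitrarily large triangle-free graphs $H_0$ with the following property. For every real matrix $T$ with $d$ columns and rows indexed by the nodes of $H_0$, there is a non-zero positive semidefinite quadratic form $Q$ such that $Q(Tt)=0$ for all $t\in\mathbb R^d$, and $Q$ has cross terms only at the edges of $H_0$.*

*Proof.* Put $D=d(d+1)/2$ and $r=D+1$. We use two known results.

- There is a $\delta>0$ such that, for all large $N$, some $r$-uniform hypergraph on $N$ nodes has $m\geq N^{1+\delta}$ hyperedges and no cycles of length two or three (Erdős and Hajnal, 1966).
- If $q\ge\ell$, then $q$ real polynomials of degree at most $s$ in $\ell$ variables take at most $(4\mathrm{e}sq/\ell)^\ell$ sign vectors in $\{+,-\}^q$ (Warren, 1968).

Fix such a hypergraph, and note that $m\le N^2$. Let $t_a\in\mathbb R^d$ be the row of $T$ indexed by $a$. For a hyperedge $e$, the $r$ matrices $t_at_a^T$ with $a\in e$ lie in the $D$-dimensional space of symmetric matrices. The signed maximal minors $\mu_{e,a}(T)$ of their coordinate matrix satisfy
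$$\sum_{a\in e}\mu_{e,a}(T)\,t_at_a^T=0.\tag{6}$$
Each minor is a polynomial of degree $2D$ in the $Nd$ entries of $T$. It is not identically zero, because the matrices $tt^T$ span the symmetric matrices. Call $T$ generic if none of the $rm$ minors vanishes. By Warren's bound, generic matrices produce at most $\exp(O(N\log N))$ sign vectors.

Choose independent uniform signs $\sigma_{e,a}$ for all $e$ and $a\in e$. A fixed sign vector disagrees with $\sigma$ somewhere in every hyperedge with probability $(1-2^{-r})^m$. For large $N$, the union bound thus gives a $\sigma$ such that every generic $T$ has a hyperedge $e$ with $\operatorname{sign}\mu_{e,a}(T)=\sigma_{e,a}$ for all $a\in e$.

Define $H_0$ by joining, inside each hyperedge, the nodes with opposite signs. The graph inside a hyperedge is bipartite, and the hypergraph has no cycles of length two or three. So $H_0$ is triangle-free.

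Let $T$ be generic, and take a hyperedge $e$ as above. Put $y_a=|\mu_{e,a}(T)|^{1/2}x_a$ for $a\in e$, and split $y$ into $y_+$ and $y_-$ according to the signs. By Equation 6, $|y_+|=|y_-|$ whenever $x=Tt$. On these vectors, $y_+\mapsto y_-$ is therefore a well-defined linear isometry. Extend it by zero on the orthogonal complement of its domain to a map $O$ of norm at most one. Then
$$Q(x)=|y_+|^2+|y_-|^2-2\,y_-^TOy_+$$
has the required properties. This form is the stress of Connelly and Gortler (2017).

Finally, an arbitrary $T$ is a limit of generic matrices. Normalize their forms to have trace one, and take the limit of a convergent subsequence. ∎

**Proof of Theorem 8.** Take $H_0$ from Lemma 13 with $d=2k$ and more than $2k$ nodes. It has an edge, because a non-zero diagonal positive semidefinite form cannot vanish at $\mathbf 1$. Let $H$ consist of $k$ disjoint copies of $H_0$ together with all the edges between different copies. Then $\omega(H)=2k$. Deleting fewer than $2k$ nodes leaves every copy non-empty, so $H$ is $2k$-connected. Give individual treatments to any $2k$ nodes. The component is linked by Corollary 6.

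Fix any parameter. For the $l$-th copy, apply Lemma 13 to the corresponding rows of $B$, and obtain a form $Q_l$ in the variables of that copy. A positive semidefinite form is invariant under translation by its zeros. So $W=Q_1\cdots Q_k$ satisfies $W(x_K-Bx_F)=W(x_K)$. Each monomial of $W$ involves one node or one edge from each copy, and hence a clique of $H$. Thus $W$ is a non-zero non-negative form of degree $2k$ in $\mathcal S(B)$. The density proportional to $\exp\{-x^T\Omega x/2-W(x)\}$ belongs to $\mathcal E(B)$. ∎

**Proof of Theorem 9.** Arguing with mixed differences as in Theorem 1, we find that $e^{-U}\in\mathcal E_{01}(B)$ if and only if the first line of Equation 2 holds and
$$\partial_iU\text{ is invariant under translation by } b_j\text{ for all } j\in F\text{ and } i\notin Ch(j).\tag{7}$$
In particular, $\mathcal E(B)\subseteq\mathcal E_{01}(B)$. Note also that deleting a father from the graph deletes the corresponding columns of $\Gamma$ and $B$.

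Suppose that $K$ is not linked after the deletion of $j$, and fix a parameter. By Lemma 12 and Equation 3, there are a clique $C$ of $H$ and a vector $\xi\neq0$ supported on $C$ such that $\xi^Tb_l=0$ for all $l\in J(C)\setminus\{j\}$. Rescale $\xi$ so that $\xi^Tb_j$ is an integer. The function $h(\xi^Tx)$ depends only on $x_C$, and it is invariant under translation by $b_l$ for every $l\in J(C)$. For $l\notin J(C)$, we have $C\subseteq Ch(l)$. So this function satisfies Equation 7 and the first line of Equation 2, which proves the second claim.

Suppose now that $K$ is linked after the deletion of any one father. Then, for almost every parameter, $B_{C,J(C)\setminus\{j\}}$ has rank $|C|$ for every non-empty clique $C$ of $H$ and every $j\in F$. In particular, $B$ is proper and $K$ is linked. We claim that the following also holds for almost every parameter and every such $C$:
$$\text{if $\xi$ is supported on $C$ and $\xi^Tb_l\in\mathbb Z$ for all $l\in J(C)$, then $\xi=0$.}\tag{8}$$

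To see this, fix the integers $\nu_l=\xi^Tb_l$. If they are all zero, the rank condition gives $\xi=0$. Otherwise pick $j$ with $\nu_j\neq0$. Fix $\Omega$ and the other columns of $\Gamma$, such that $B_{C,J(C)\setminus\{j\}}$ has rank $|C|$. The equations with $l\ne j$ have at most one solution $\xi$. The remaining equation is $\xi^T\Omega^{-1}\Gamma_{K,j}=\nu_j$. It is affine in the free entries of column $j$ and fails when they are zero, so it holds only on a null set. Fubini's theorem and a countable union over $\nu$ prove Equation 8.

Assume Equation 8 and let $e^{-U}\in\mathcal E_{01}(B)$. We show by downward induction on $|C|$ that $u_C=(\prod_{a\in C}\partial_a)U$ is a polynomial for every non-empty clique $C$ of $H$.

Let $a\notin C$. If $C\cup\{a\}$ is a clique, then $\partial_au_C$ is a polynomial by induction. Otherwise it is zero. So, for large enough $s$, every partial derivative $w$ of $u_C$ of order $s$ satisfies $\partial_aw=0$ for all $a\notin C$. Moreover, for $j\in J(C)$ the clique $C$ contains a node outside $Ch(j)$. By Equation 7, $w$ is then invariant under translation by $b_j$.

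The translations that fix $w$ thus form a closed subgroup of $\mathbb R^K$ that contains $\mathbb R^{K\setminus C}$ and the vectors $b_j$ with $j\in J(C)$. Every proper closed subgroup of $\mathbb R^K$ lies in $\{t:\xi^Tt\in\mathbb Z\}$ for some $\xi\neq0$. In our case such a $\xi$ would be supported on $C$ and would contradict Equation 8. So $w$ is constant, and $u_C$ is a polynomial.

Taking $|C|=1$ shows that $U$ is a polynomial. A polynomial with period $b_j$ is constant in the direction $b_j$. So Equation 7 implies the second line of Equation 2, and $e^{-U}\in\mathcal E(B)$. ∎

**Proof of Theorem 10.** Let $e^{-U}$ be the density of $\epsilon_K$. As in Theorem 1, the mixed second differences of $U(x_K-f(x_{Pa(K)}))$ vanish for every pair of non-adjacent nodes of $M$. These identities hold for all $x_K$, so they remain true when $U$ is replaced by a mollification $U_\delta$. We may then differentiate them at the chosen value of $x_{Pa(K)}$. Since $x_K$ is arbitrary, the chain rule gives Equation 2 for $U_\delta$, with $B$ the Jacobian at that value. Letting $\delta\to0$ gives $U\in\mathcal S(B)$. ∎
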